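# Congestion-Aware Routing Below the Square-Root Bound on Two-Way Road Networks with Large Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract—** Rossi, Iglesias, Zhang and Pavone route and rebalance an autonomous fleet by rounding a linear program once. On a symmetric network with $m$ links, their bound on the overload of a link of capacity $c$ has order $\sqrt{c\log m}$. We show that alternating sampling with re-optimization does polynomially better when capacities are large. Suppose that the network is connected, all roads are two-way, requests have unit intensity, and the linear relaxation is feasible. Then a polynomial-time randomized algorithm overloads each link by $O(\min\{m^{0.147},n^{0.185}\})$ vehicles, where $n$ is the number of nodes, whatever the capacities. If the largest capacity $\bar c$ is at least $m^\gamma$ for a fixed $\gamma>0$, the overload is also $O(\bar c^{\,1/2-\eta})$ for some $\eta=\eta(\gamma)>0$. These additive bounds are the same on every link. We bound the resulting travel time, but do not preserve the cost of the relaxation exactly.

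## I. Introduction

An autonomous mobility-on-demand (AMoD) system must carry its customers and return empty vehicles to where they are needed, on roads of limited capacity. Linear programming produces a congestion-free fractional plan whenever one exists. Each vehicle, however, follows a single route. This paper asks how much capacity must be added to turn the plan into routes.

*Literature review:* Rossi et al. [1, Theorem 3.3] adapt the randomized rounding of Raghavan and Thompson [2] to symmetric AMoD networks. If all capacities are at least $3\log(m/\alpha)$, then with probability $1-\alpha$ every link of capacity $c$ is overloaded by at most $\sqrt{3c\log(m/\alpha)}$.

Better bounds are known when the fractional routes have at most $d$ links. Karp et al. [3] obtain overload $d$, and the local lemma replaces $\log m$ by $O(\log d)$ [4]. The Beck–Fiala bound recently proved by Guo, Fang and Lu [5] gives $O(\sqrt d)$ through standard bit-by-bit rounding. Since $d$ can have order $n$, the best general bound we know in the literature is $\min\{\sqrt c,\sqrt n\}$, up to logarithmic factors.

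Coudert and Rivano [6] and Lamothe et al. [7] re-solve the relaxation between sampling steps. The guarantee in [7] equals that of one-shot rounding. Bodwin et al. [8] show that shortest paths have smaller discrepancy than arbitrary paths, in the transposed problem of coloring nodes or links.

*Statement of contributions:* For connected two-way networks with unit requests and a feasible relaxation, we lower both square-root exponents. The overload is $O(\min\{m^{0.147},n^{0.185}\})$, and it is $O(\bar c^{\,1/2-\eta})$ when $\bar c\ge m^\gamma$.

The proof bounds the trace norm of a matrix built from dual prices, and it borrows several ideas.

- Symmetrization with a negative offset comes from learning theory [9].
- The estimate in Section IV-A is a form of the level-one inequality [10].
- Random hubs, and the separate treatment of sparse and dense balls, come from work on shortcuts and emulators [11], [12].
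- The ordering in Section IV-C uses directed region growing [13], [14]. Related decompositions of shortest paths appear in [15].

*Organization:* Section II describes the model. Section III presents the algorithm and reduces its analysis to one inequality, which Section IV proves. Section V concludes.

## II. Model Description and Problem Formulation

### A. Network flow model

The road network is a connected directed graph $G(\mathcal V,\mathcal E)$ with $n$ nodes, $m\ge2$ links, and no loops or parallel links. It is *two-way*: $(u,u')\in\mathcal E$ implies $(u',u)\in\mathcal E$. Link $a$ has integer capacity $c(a)$ and free-flow time $t(a)>0$, and $\bar c=\max_a c(a)\ge1$. Opposite links may have different capacities, so the symmetric networks of [1] are included.

Each customer $i\in\mathcal M$ requests one unit of flow from $s_i$ to $t_i\ne s_i$. A rebalancing flow is a single-commodity flow with one unit of supply at each $t_i$ and one unit of demand at each $s_i$.

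### B. Integral congestion-free routing and rebalancing

The i-CRRP of [1] asks for integral customer and rebalancing flows whose sum respects the capacities and whose free-flow customer travel time is minimum. We assume that its linear relaxation is feasible. We seek integral flows that exceed the capacities by little.

Throughout, $Y\lesssim Z$ means that for every $\varepsilon>0$ we have $Y\le Km^\varepsilon Z$. The constant $K$ depends only on $\varepsilon$ and on the fixed exponents in the statement. In an existence statement, the object constructed may depend on $\varepsilon$.

## III. A Randomized Routing Algorithm with Re-optimization

The algorithm keeps a probability distribution $x_i$ on simple $s_i$–$t_i$ paths for each customer. A customer is *split* if $x_i$ uses more than one path.

### A. Step One: Linear relaxation

Solve the relaxation and decompose the customer flows into paths. This gives distributions $x_i$, a total customer flow $f_{\rm C}$, and a rebalancing flow $f_{\rm R}$.

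Among nonnegative weights on these paths that sum to one for each customer and have total flow $f_{\rm C}$, choose a basic solution. It has at most $|\mathcal M|+m$ positive entries, so at most $m$ customers are split.

### B. Step Two: Sampling and re-optimization

Repeat the following round $T=\lceil\log_2m\rceil$ times. Sample $P_i\sim x_i$ independently, and put

$$\mu_i=\frac1m\left\lceil\frac{m(1-x_i(P_i))}{4}\right\rceil\in[0,1].$$

Find unit $s_i$–$t_i$ flows $g_i$ that minimize $\xi\ge0$ subject to

$$\sum_i\big[(1-\mu_i)1_{a\in P_i}+\mu_ig_i(a)\big]\le f_{\rm C}(a)+\xi\qquad\forall a\in\mathcal E.\tag{1}$$

The new $x_i$ puts weight $1-\mu_i$ on $P_i$ and weight $\mu_i$ on a path decomposition of $g_i$, with cycles discarded. An unsplit customer has $\mu_i=0$ and stays unsplit.

### C. Step Three: Customer routes

Sample one route from each final $x_i$, and let $f^{\rm s}_{\rm C}$ be the total flow of these routes. Given $\alpha\in(0,1)$, run Steps Two and Three independently $\lceil\log_2(1/\alpha)\rceil$ times. Keep the run that minimizes $\max_a(f^{\rm s}_{\rm C}(a)-f_{\rm C}(a))$.

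### D. Step Four: Rebalancing routes

By integrality of single-commodity flows, there is an integral rebalancing flow $f^{\rm s}_{\rm R}\le\lceil f_{\rm R}\rceil$. Compute one and decompose it into routes.

### E. Complexity and performance

**Theorem 3.1 (Complexity).** *The algorithm runs in time polynomial in the input size and $\log(1/\alpha)$.*

*Proof:* Each run solves $T$ linear programs and decomposes their solutions. The flow $f_{\rm C}$ is fixed and each $\mu_i$ is a multiple of $1/m$, so the encoding length of (1) does not grow between rounds. ∎

Put $\omega=2+\sqrt2$. For integers $j\ge0$ define

$$p_j=\frac1{2^{j+1}\omega-\omega-j},\qquad \Delta_j(C)=\sqrt C\left(\frac m{C^{\omega+j}}\right)^{p_j/2}.$$

For example, $\Delta_0(C)=m^{1/(4+2\sqrt2)}\approx m^{0.1464}$ and $\Delta_1(C)\approx C^{0.2612}m^{0.0541}$.

**Theorem 3.2 (Violation of capacity constraints).** *For every $\varepsilon>0$ and integer $j\ge0$ there is a constant $K$ with the following property. Under the assumptions of Section II, with probability at least $1-\alpha$, every link satisfies*

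$$f^{\rm s}_{\rm C}(a)\le f_{\rm C}(a)+\Delta,\qquad f^{\rm s}_{\rm C}(a)+f^{\rm s}_{\rm R}(a)\le c(a)+\Delta+1,$$

*where*

$$\Delta=Km^\varepsilon\min\big\{\Delta_j(\bar c),\ n^{1/(4+\sqrt2)}\big\}.$$

The two bounds in the abstract follow from this theorem.

- Taking $j=0$ and using $m\le n^2$ gives $O(\min\{m^{0.147},n^{0.185}\})$.
- If $\bar c\ge m^\gamma$, take $j=\lceil1/\gamma\rceil$. Then $m\le\bar c^{\,j}$ and $\omega p_j\ge2^{-j-1}$. With $\varepsilon=2^{-j-3}/j$ we obtain $\Delta=O(\bar c^{\,1/2-\eta})$ for $\eta=2^{-j-3}$.

In particular, if all capacities have order $c\ge m^\gamma$, the relative violation in [1, Theorem 3.3] falls from $O(\sqrt{\log(m/\alpha)/c})$ to $O(c^{-1/2-\eta})$. The improvement is asymptotic. We claim no gain when $\bar c=m^{o(1)}$, or on links whose capacity is far below $\Delta^2$.

The proof uses link prices $y\in\mathcal Y=\{y\ge0:\sum_ay(a)\le1\}$. Let $d_y$ be directed distance under $y$. The *excess* of a path $P$ from $u$ to $u'$ is $\mathrm{ex}_y(P)=y(P)-d_y(u,u')$. Fix $j$, and for $C\ge1$ put

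$$\psi(C)=\min\big\{\sqrt C,\ \Delta_j(C),\ n^{1/(4+\sqrt2)}\big\}.$$

Each term is at least $1$ and is a multiple of a power of $C$ with exponent in $[0,1/2]$. Hence $\psi$ is nondecreasing and concave, and $\psi(sC)\le s\psi(C)$ for $s\ge1$.

**Proposition 3.3 (Balancing inequality).** *Consider at most $m$ pairs $(P_i,P_i')$ of nonempty simple paths in $G$, where the paths of each pair share their origin and their destination. Suppose each link lies on at most $C$ of these paths. For independent uniform signs $\chi_i$,*

$$\mathbb E\max_{y\in\mathcal Y}\sum_i\Big[\chi_i\big(y(P_i)-y(P_i')\big)-\tfrac17\big(\mathrm{ex}_y(P_i)+\mathrm{ex}_y(P_i')\big)\Big]\lesssim\psi(C).\tag{2}$$

*Proof of Theorem 3.2, given Proposition 3.3:* Let $\xi_r$ be the optimum of (1) in round $r$, with $\xi_0=0$. Condition on the first $r$ rounds. Linear programming duality gives

$$\xi_{r+1}=\max_{y\in\mathcal Y}\Big\{\sum_i\big[d_y(s_i,t_i)+(1-\mu_i)\mathrm{ex}_y(P_i)\big]-y\cdot f_{\rm C}\Big\}.$$

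Let $P_i'\sim x_i$ be independent copies, with expectation $\mathbb E'$. We have $y\cdot f_{\rm C}\ge\sum_i\mathbb E'y(P_i')-\xi_r$ and $\mu_i\ge\frac14\mathbb E'1_{P_i'\ne P_i}$. Therefore

$$\xi_{r+1}-\xi_r\le\mathbb E'\max_{y\in\mathcal Y}\sum_{i:P_i\ne P_i'}\Big[\tfrac34\mathrm{ex}_y(P_i)-\mathrm{ex}_y(P_i')\Big].$$

The bracket equals

$$\tfrac78\big(y(P_i)-y(P_i')\big)-\tfrac18\big(\mathrm{ex}_y(P_i)+\mathrm{ex}_y(P_i')\big).$$

Swapping $P_i$ and $P_i'$ preserves their joint law. So, after averaging over both samples, we may multiply the first terms by independent signs. Only split customers contribute, and Proposition 3.3 yields $\mathbb E[\xi_{r+1}-\xi_r]\lesssim\mathbb E\psi(C)$. Here $C$ is one plus the largest link load of the two samples.

Each link load is a sum of independent indicators, with mean at most $2(\bar c+\xi_r)$. Summing exponential moments over links bounds the conditional mean of $C$ by $1+\ln m+2(e-1)(\bar c+\xi_r)$. Put $u_r=\bar c+\ln m+\mathbb E\xi_r$. Concavity gives

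$$u_{r+1}-u_r\lesssim\psi(u_r).$$

Since $\psi(u)\le\sqrt u$, we first get $\sqrt{u_{r+1}}-\sqrt{u_r}\lesssim1$, so $u_r\lesssim\bar c$ for $r\le T$. Substituting this back gives $\mathbb E\xi_T\lesssim\psi(\bar c)$.

It remains to control the last sample. Put

$$\Phi=\sum_i\Big(1-\sum_Px_i(P)^2\Big)=\mathbb E\sum_i\big(1-x_i(P_i)\big),$$

where the expectation is over $P_i\sim x_i$. Initially $\Phi\le m$. After a round, the new value is at most $2\sum_i\mu_i$, whose conditional mean is at most $\Phi/2+2$. Hence $\mathbb E\Phi\le5$ after $T$ rounds.

On every link, the last sample exceeds the final fractional flow by at most $\sum_i(1-x_i(P_i))$. Thus one run satisfies

$$\mathbb E\max_a\big(f^{\rm s}_{\rm C}(a)-f_{\rm C}(a)\big)^+\le\mathbb E\xi_T+5\lesssim\psi(\bar c).$$

Markov's inequality and the repetitions give the first claim. The second follows from Step Four and $f_{\rm C}+f_{\rm R}\le c$. ∎

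Next consider the Bureau of Public Roads delay $\tilde t_a(f)=t(a)(1+0.15(f/c(a))^4)$ used in [1]. Let $\mathcal T=\sum_af_{\rm C}(a)\,\tilde t_a(f_{\rm C}(a)+f_{\rm R}(a))$, and define $\mathcal T^{\rm s}$ likewise for the output.

**Corollary 3.4 (Travel time).** *Suppose $\underline c=\min_ac(a)>0$ and $\bar f=\sum_at(a)f_{\rm C}(a)/\sum_at(a)>0$. On the event of Theorem 3.2,*

$$\mathcal T^{\rm s}\le\Big(1+\frac{\Delta+1}{\underline c}\Big)^4\Big(1+\frac{1.15\,\Delta}{\bar f}\Big)\mathcal T.$$

*Proof:* Adding $\Delta+1$ to a flow $f\le c(a)$ multiplies its delay by at most the first factor. At the original delays, adding $\Delta$ customers to every link costs at most $1.15\Delta\sum_at(a)\le1.15\Delta\mathcal T/\bar f$. ∎

Unlike one-shot rounding, our algorithm need not preserve the expected free-flow cost.

## IV. Proof of the Balancing Inequality

We associate a vector with every path, so that the signed term in (2) becomes the trace of a matrix. We then show that matrices of path vectors have low rank, up to errors paid for by $\psi$ and by a small fraction of the excess. We may assume $C\le2m$, and we write $\psi=\psi(C)$.

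For a matrix $M$, the trace norm $\|M\|_*$ is the sum of its singular values. It bounds the trace. It is at most the sum of the row norms, and at most $\sqrt{\operatorname{rank}M}\,\|M\|_F$. It satisfies $\|SM\|_*\le\|S\|_{\rm op}\|M\|_*$. Right multiplication by an orthogonal projection does not increase the rank, the trace norm, or any row norm.

### A. From prices to vectors

Let $y=y(\chi)$ be $m$ times a maximizer in (2). Subdivide each two-way road $\{a,\bar a\}$ into $\max\{1,\lceil\mathbb E[y(a)+y(\bar a)]\rceil\}$ two-way parts, dividing both prices equally among the parts. Call the resulting directed edges *arcs*. There are at most $3m$ arcs. Prices of original paths and distances between original nodes are unchanged.

Put $\kappa=\sqrt{8\ln m}$. For a function $Y(\chi)$ with $|Y|\le m$, define the vector $\widehat Y=\kappa^{-1}\mathbb E[\chi Y]$. For a unit vector $e$, the variable $\langle e,\chi\rangle$ has second moment $1$, and its absolute value exceeds $\kappa$ with probability at most $2m^{-4}$. Splitting on this event and using Cauchy–Schwarz gives

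$$\|\widehat Y\|\le\mathbb E|Y|+1/m.\tag{3}$$

For arcs $a$ and nodes $u,u'$ of the subdivided graph, define

$$\ell(a)=\mathbb Ey(a)+\tfrac1m,\qquad d(u,u')=\mathbb Ed_y(u,u'),\qquad\rho(u,u')=d(u,u')+d(u',u),$$

$$w(a)=\widehat{y(a)},\qquad D(u,u')=\widehat{d_y(u,u')}.$$

Extend $\ell$ and $w$ additively to paths. For a nonempty simple path $\sigma$ from $u$ to $u'$, put $\mathrm{ex}(\sigma)=\ell(\sigma)-d(u,u')\ge0$. Both $d$ and $\rho$ satisfy the triangle inequality. With (3), this gives four properties.

- **(P1)** $\|w(a)\|\le\ell(a)\le2$, and the ends of an arc are at $\rho$-distance at most $1$.
- **(P2)** $\|w(\sigma)-D(u,u')\|\le\mathrm{ex}(\sigma)$.
- **(P3)** $\|D(u,u')-D(z,z')\|\le\rho(u,z)+\rho(u',z')+1$.
- **(P4)** The excesses of arc-disjoint subpaths of $\sigma$ sum to at most $\mathrm{ex}(\sigma)$.

The distance bound in (P1) is where two-way roads are needed.

A *family* is a multiset of $N\ge1$ nonempty simple paths that uses each arc at most $C$ times. Its *support* $H$ is the set of arcs used, and its *volume* is $v=|H|$. Its matrix $W$ has rows $w(\sigma)$. If $N_a$ paths use arc $a$, writing $W$ as a sum of one rank-one matrix per arc gives

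$$\operatorname{rank}W\le v,\qquad\|W\|_*\le\sum_a\ell(a)\sqrt{N_a}\le2v\sqrt{\min\{N,C\}}.\tag{4}$$

### B. Low-rank approximation up to excess

**Definition 4.1.** A *$(k,\Gamma)$-decomposition* of a family is an identity $W=A+B+X$ with

$$\operatorname{rank}A\le k,\qquad\|B\|_*\lesssim v\Gamma,\qquad\|X_\sigma\|\lesssim\mathrm{ex}(\sigma)\ \text{ for every row }\sigma.$$

A pair $p,q\ge0$ with $p+q\le1$ is *admissible* if every family has, for every real $k>0$, such a decomposition with

$$\Gamma^2=N^p(N/k)^qC^{1-p-q}.$$

If $k\ge v$, we can take $A=W$. If $k<1$ or $N/k>C$, then $\Gamma^2\ge\min\{N,C\}$ and we can take $B=W$. So only the range

$$1\le k<v,\qquad N/k\le C\tag{5}$$

needs proof. By (4), the pair $(1,0)$ is admissible.

**Lemma 4.2 (Improving the exponents).** *Let $(p,q)$ be admissible. Then $(p',q')$ is admissible in each of the following cases:*

*(a) $p+q=1$, $\ q'=\dfrac{q+1/2}{q+1}$ and $p'=1-q'$;*

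*(b) $p'=\dfrac p{2+q}$ and $q'=\dfrac{p+q}{2+q}$.*

*Proof:* Fix $\varepsilon>0$. All losses below are $O(m^{O(\varepsilon)})$, and constants may depend on $\varepsilon$. Assume (5). Let $\Gamma'$ be the target for $(p',q')$, and put

$$\beta=\Gamma'\sqrt{k/N},\qquad\theta=\beta v/k.$$

By (5), $\Gamma'^2\ge N/k$. Hence $\beta\ge1$ and $\theta\ge1$.

*1) Centers.* For each tail $u$ of an arc of $H$, let $H(u,r)$ consist of the arcs of $H$ whose tails are within $\rho$-distance $r$ of $u$. Its size lies in $[1,3m]$. So some radius $r_u=10^i\theta$ with $0\le i<\lceil1/\varepsilon\rceil$ satisfies

$$|H(u,10r_u)|\le(3m)^\varepsilon|H(u,r_u)|.$$

As in the Vitali covering lemma, scan the tails by decreasing $r_u$. Make $u$ a *center* if $H(u,r_u)$ is disjoint from the balls of all earlier centers. Every arc of $H$ can then be assigned a center $z$ within distance $2r_z$ of its tail. With $H_z=H(z,10r_z)$, we have

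$$\theta\le r_z=O(\theta),\qquad\sum_z|H_z|\lesssim v.$$

*2) Marks.* Mark each arc of $H$ independently with probability $\min\{1,10\ln m/\theta\}$. Let $b_z$ be the number of marked arcs in $H_z$. The family has at most $Cv\le6m^2$ subpaths of $\lceil\theta\rceil$ arcs. A union bound and Markov's inequality give a marking in which every such subpath contains a mark and

$$\sum_zb_z\lesssim\frac v\theta=\frac k\beta,\qquad\sum_{a\text{ marked}}N_a\lesssim\frac{Ck}\beta.\tag{6}$$

*3) Pieces.* Let $a_1,\dots,a_b$ be the marked arcs of a path, in order. Start with $i=1$. While $i<b$, let $z$ be the center of $a_i$, and let $i'<b$ be the last index whose arc has center $z$. Form a *piece* with center $z$, running from the tail of $a_i$ to the tail of $a_{i'+1}$. Continue with $i=i'+1$.

The pieces of a path have distinct centers. They cover the path except for $O(\theta)$ arcs at its ends.

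A piece $\tau$ from $u$ to $u'$ with center $z$ has $\rho(u,z)\le2r_z$ and $\rho(u',z)\le4r_z$. Hence $\ell(\tau)\le6r_z+\mathrm{ex}(\tau)$. Moreover, every node $u''$ of $\tau$ satisfies

$$\rho(z,u'')\le d(z,u)+\ell(\tau)+d(u',z)\le\rho(z,u)+\rho(z,u')+\mathrm{ex}(\tau)\le6r_z+\mathrm{ex}(\tau).$$

If $\mathrm{ex}(\tau)>\theta$, then $\|w(\tau)\|\le\ell(\tau)=O(\mathrm{ex}(\tau))$. Otherwise call $\tau$ *local*. A local piece lies in $H_z$, and both of its ends are tails of marked arcs of $H_z$.

*4) Hubs.* Draw $h=\lceil\sqrt k\rceil$ centers independently, with probabilities $\pi_z$ proportional to $|H_z|$, and call them *hubs*. The *trunk* of a path runs from its first piece with a hub center to its last such piece, inclusive. It may be empty.

If the centers along a path are $z_1,z_2,\dots$, the expected $\pi$-weight of those preceding every hub on the path is

$$\sum_i\pi_{z_i}(1-\pi_{z_1}-\dots-\pi_{z_i})^h\le\int_0^1(1-s)^h\,ds\le1/h.\tag{7}$$

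The same bound holds from the other end. Let $\mathcal F_z$ consist of the local pieces with center $z$ that lie outside the trunks, and let $N_z=|\mathcal F_z|$. We can fix hubs with $\sum_z\pi_zN_z\le2N/h$. By Jensen's inequality,

$$\sum_z|H_z|N_z^s\lesssim v\,(N/\sqrt k)^s\qquad(0\le s\le1).\tag{8}$$

By (P2) and (P3), the vector of a nonempty trunk is $D(z,z')$ for two hubs, plus a vector of norm $O(\theta)$, plus a vector bounded by the trunk's excess. There are at most $4k$ ordered pairs of hubs. Using (P4), we obtain

$$W=A^\circ+F+X^\circ+\sum_zS_zW_z.\tag{9}$$

Here $\operatorname{rank}A^\circ\le4k$, the rows of $X^\circ$ have norm $O(\mathrm{ex}(\sigma))$, and

$$\|F\|_F=O(\theta\sqrt N)=O(v\Gamma'/\sqrt k).$$

The matrix $W_z$ is that of $\mathcal F_z$, and $S_z$ sends each piece to the row of its path. A path has at most one piece in $\mathcal F_z$, so $\|S_z\|_{\rm op}\le1$.

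*5) Local families.* We decompose each nonempty $W_z$ as $A_z+B_z+X_z$.

In case (a), suppose first that $b_z\le\beta$. Replace every piece by the vector $D$ of its endpoints. By (P2), this gives $B_z=0$ and rank at most $b_z^2\le\beta b_z$. If $b_z>\beta$, use admissibility of $(p,q)$ with rank $\beta^2\le\beta b_z$. By (6), the total rank is $\lesssim k$. By (8),

$$\sum_z\|B_z\|_*\lesssim v\big(Nk^{-1/2}\beta^{-2q}\big)^{1/2}=v\Gamma',$$

because $\beta^2=k^{1-q'}$ and $\frac12+q(1-q')=q'$.

In case (b), use admissibility with rank $\beta N_z/C$. By (6), the total rank is again $\lesssim k$. By (8),

$$\sum_z\|B_z\|_*\lesssim v\big((N/\sqrt k)^p\beta^{-q}C^{1-p}\big)^{1/2}=v\Gamma',$$

because $\Gamma'^{\,2+q}=N^{p/2}(N/k)^{(p+q)/2}C^{1-p}$.

In both cases, (9) and (P4) give $W=A+B+F+X$ with

$$\operatorname{rank}A\lesssim k,\quad\|B\|_*\lesssim v\Gamma',\quad\|F\|_F\lesssim v\Gamma'/\sqrt k,\quad\|X_\sigma\|\lesssim\mathrm{ex}(\sigma).$$

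*6) Removing $F$.* Take such a decomposition $W=A_i+B_i+F_i+X_i$ for each $k_i=2^ik$. At the first index with $k_i\ge v$, take $A_i=W$ and stop. Let $\Pi_i$ project onto the row space of $A_{i+1}-A_i$, which has dimension $\lesssim k_i$. Then

$$A_{i+1}-A_i=(B_i-B_{i+1})\Pi_i+(F_i-F_{i+1})\Pi_i+(X_i-X_{i+1})\Pi_i.$$

Since $\Gamma'$ is nonincreasing in $k$, the first two terms have trace norm $\lesssim v\Gamma'$. The rows of the third have norm $\lesssim\mathrm{ex}(\sigma)$. Adding these $O(\log m)$ differences to $A_0$ gives the required decomposition, except that the rank is only bounded by $Kk$ with $K\lesssim1$.

This weaker conclusion holds for every $k>0$, since the cases outside (5) were settled above. Apply it with $k/K$ in place of $k$, which increases $\Gamma'$ by a factor of at most $\sqrt K$. ∎

Starting from $q=0$, rule (a) gives $q=\frac12,\frac23,\frac7{10},\dots$, which increases to $1/\sqrt2$. Since $k\le3m$ in (5), the limit $(1/\omega,1/\sqrt2)$ is admissible too. Rule (b) gives $1/p'=2/p+q/p$ and $q'/p'=q/p+1$. By induction,

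$$\big(p_j,\ (\omega+j-1)p_j\big)\ \text{ is admissible for every }j\ge0.\tag{10}$$

**Lemma 4.3 (Dependence on the number of nodes).** *For $k\ge1$, every family has an $(8k,\Gamma)$-decomposition with $\Gamma^2=Nnk^{-3/2}$.*

*Proof:* Arcs cut from the same link have the same vector, so $\operatorname{rank}W\le m$. We may therefore assume $k<m\le n^2$.

Draw $h=\lceil\sqrt k\rceil$ original nodes uniformly and independently as hubs. Replace the part of each path between its first and last hub by its vector $D$. This uses rank at most $4k$, and the error goes into $X$.

As in (7), the rest of a path meets at most $2n/h+2\le4n/\sqrt k$ links in expectation. Fix hubs for which the total over all paths is at most $4Nn/\sqrt k$. Then at most $4k$ links are met by the remaining parts of more than $Nnk^{-3/2}$ paths. Each such link contributes rank one to $A$. Put the other links into $B$, and bound $\|B\|_*$ as in (4). ∎

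**Corollary 4.4.** *For every $R\ge1$, every family has an $(N/R^4,\ R^2\psi)$-decomposition.*

*Proof:* Put $k=N/R^4$. We may assume $k<v\le3m$. We check each term of $\psi$.

The term $\sqrt C$ follows from (4). The pair $(p,q)$ in (10) gives

$$\Gamma^2\le R^4k^pC^{1-p-q}\le3R^4\Delta_j(C)^2.$$

For the last term, (10) with $j=0$ gives $\Gamma^2=R^4k^{1/\omega}$, which suffices if $k<8$. Otherwise Lemma 4.3, applied with $k/8$, also gives $\Gamma^2=O(R^4nk^{-1/2})$. Finally, $\min\{k^{1/\omega},nk^{-1/2}\}\le n^{2/(2+\omega)}$, and $2+\omega=4+\sqrt2$. ∎

### C. Cutting paths into pieces of smaller excess

Corollary 4.4 spends a large multiple of the excess, whereas (2) allows only a fraction of it. The next two lemmas prepare an induction that closes this gap. Put $J=\lceil5\ln(6m)\rceil$. For arcs $a,a'$, write $d(a,a')$ for the distance between their tails.

**Lemma 4.5 (Ordering).** *Let $Y$ be a nonempty set of arcs, let $L>0$, and put $\lambda=L/(16J^3)$. Then $Y$ can be partitioned into a set $Z$ and blocks $Y_1,Y_2,\dots$ such that:*

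1. *$|Z|\le|Y|/J$;*
2. *$d(a,a')\le L/8$ when $a$ and $a'$ lie in the same block;*
3. *$d(a,a')>\lambda$ when $a$ lies in a later block than $a'$.*

*Proof:* If all distances in $Y$ are at most $L/8$, use one block. Otherwise take $a,a'$ with $d(a,a')>L/8$. In $Y$, the out-ball of $a$ and the in-ball of $a'$ of radius $L/16$ are disjoint. One of them has at most $|Y|/2$ elements. Let $U_r$ be the ball of radius $r$ with the same center and direction as that one.

Since $(1+J^{-2})^{J^3}>3m$, some $r\in\{0,\lambda,\dots,L/16-\lambda\}$ satisfies $|U_{r+\lambda}\setminus U_r|\le J^{-2}|U_r|$. Put this shell into $Z$, and recurse on $U_r$ and on $Y\setminus U_{r+\lambda}$. Place the blocks of $U_r$ last if it is an out-ball, and first if it is an in-ball. The triangle inequality gives item 3.

Charge the shell equally to the elements of $U_r$. The set containing an element at least halves whenever that element is charged. Its total charge is thus at most $J^{-2}\log_2(3m)\le1/J$. ∎

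**Lemma 4.6 (Cutting).** *There is $\Lambda=O(\log^4m)$ with the following property. Let $R,\delta\ge1$, and consider a family whose paths all have excess at most $\delta$. The paths can be cut into pieces, and the pieces divided into groups and a remainder, so that:*

1. *each piece in a group has excess at most $\delta/R$;*
2. *each path has at most $\Lambda$ pieces in any one group;*
3. *the groups have at most $\Lambda RN$ pieces in total, and their volumes sum to at most $\Lambda v$;*
4. *the remainder has total $\ell$-length at most $8R\delta N$.*

*Proof:* We build a tree of *cells* $(Y,L)$. A cell holds pieces that use only arcs of $Y$, and the pieces of any one path in the cell have total length at most $L$. The root $(H,6m)$ holds the whole family.

At each cell, the pieces of excess at most $\delta/R$ form a group and are not cut again. If $L<8\delta$, the other pieces join the remainder. Otherwise, if any pieces remain, we split the cell.

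*Splitting a cell.* Apply Lemma 4.5. Choose a block $Y^0$ such that the unions $Y^-$ and $Y^+$ of the earlier and later blocks each have at most $|Y|/2$ arcs. Label the arcs of these three sets $-,0,+$, in this order.

Within a piece, label each maximal run of $Z$-arcs as follows. Use $-$ if the run begins the piece, and otherwise use $+$ if it ends the piece. In all other cases use the label of one of its two neighbors, choosing a nonzero label when possible.

Cut each piece into maximal runs of equal label. Send the runs to the corresponding children

$$(Y^-\cup Z,\ L),\qquad(Y^0\cup Z,\ L/2),\qquad(Y^+\cup Z,\ L).$$

A run labeled $0$ begins and ends in $Y^0$. All such runs of one path therefore lie between that path's first and last arcs in $Y^0$. By (P4), their total length is at most $L/8+\delta+2\le L/2$. So the children are valid cells.

*Volumes.* An outer child has at most $3|Y|/4$ arcs, and the middle child halves $L$. Hence the depth is at most $J$. The sizes of the children sum to at most $(1+2/J)|Y|$, so the cells on any one level have total size at most $e^2v$.

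*Multiplicities.* Call a decrease of label along a piece a *descent*. The labeling of $Z$ creates no descents beyond those among the other arcs. By Lemma 4.5, each descent uses its own subpath of length greater than $\lambda$. A path thus has at most $16J^3$ descents in a cell.

Two runs with the same label in one piece are separated by a descent. So a path has at most $16J^3$ more pieces in a child than in its parent. This proves item 2.

*Counts.* By (P4), a path has at most $R$ disjoint pieces of excess greater than $\delta/R$. Hence at most $RN$ pieces are cut on each level, each into $O(J^3)$ parts. This completes item 3. For the same reason, the remainder has at most $RN$ pieces, and each has length less than $8\delta$. ∎

### D. Absorbing the excess

**Lemma 4.7.** *Fix $\varepsilon>0$ and put $R=m^\varepsilon$. For sufficiently large $m$, every family whose paths have excess at most $\delta\le12m$ admits $W=A+B$ with*

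$$\operatorname{rank}A\le N/R^4,\qquad\|B\|_*\le\sqrt R\,\big(R^4\psi v+\delta N/R\big).$$

*Proof:* Take $m$ so large that $\Lambda\le R$ and the factors hidden in Corollary 4.4 are at most $K=R^{1/4}$. Write $Q=R^4\psi v+\delta N/R$. We show by induction on $i$ that, for $\delta\le R^i$, the decomposition exists with

$$\|B\|_*\le K_iQ,\qquad K_i=2K(4\Lambda^{3/2})^i.$$

This suffices, because $i=\lceil2/\varepsilon\rceil$ covers all $\delta\le12m$, and then $K_i\le\sqrt R$ for large $m$.

Corollary 4.4 gives $W=A_1+B_1+X$ with

$$\operatorname{rank}A_1\le N/R^4,\qquad\|B_1\|_*\le KR^2\psi v,\qquad\|X_\sigma\|\le K\delta.$$

Suppose first that $\delta\le1$. If $N\ge R^4v$, take $A=W$. Otherwise $\|X\|_*\le KN\le KR^4v$, and we take $A=A_1$ and $B=B_1+X$.

Now let $1<\delta\le R^i$. Lemma 4.6 gives $W=W_{\rm rem}+\sum_IS_IW_I$, where $I$ ranges over the groups and $S_I$ adds up the pieces of each path. The matrix $S_IS_I^{\mathsf T}$ is diagonal with entries at most $\Lambda$, so $\|S_I\|_{\rm op}\le\sqrt\Lambda$. As in (4), Cauchy–Schwarz gives

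$$\|W_{\rm rem}\|_*\le\sqrt{2v\cdot8R\delta N}\le2R^2v+2\delta N/R\le2Q.$$

Apply the induction hypothesis to each group, with $\delta/R$ in place of $\delta$. We obtain $W=A_2+B_2$ with

$$\operatorname{rank}A_2\le\Lambda RN/R^4\le N/R^2,\qquad\|B_2\|_*\le(\Lambda^{3/2}K_{i-1}+2)Q.$$

Let $\Pi$ project onto the row space of $A_2$, and let $\Pi^\perp$ be the complementary projection. Combining the two decompositions gives

$$W=A_1\Pi+\big[B_1\Pi+X\Pi+B_2\Pi^\perp\big].$$

The first term has rank at most $N/R^4$. Moreover,

$$\|X\Pi\|_*\le\sqrt{N/R^2}\cdot K\delta\sqrt N=K\delta N/R.$$

The bracket therefore has trace norm at most $(K+\Lambda^{3/2}K_{i-1}+2)Q\le K_iQ$. ∎

*Proof of Proposition 3.3:* Fix $\varepsilon>0$ and put $R=m^\varepsilon$. The left side of (2) is at most $m$, so we may assume that $m$ is large.

Let $M$ be the square matrix with rows $w(P_i)-w(P_i')$. Put $\delta_i=\mathrm{ex}(P_i)+\mathrm{ex}(P_i')\in[2/m,12m]$. By (P2), row $i$ of $M$ has norm at most $\delta_i$. The definitions give

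$$\mathbb E\sum_i\chi_i\big(y(P_i)-y(P_i')\big)=\kappa\operatorname{tr}M,$$

$$\mathbb E\sum_i\big(\mathrm{ex}_y(P_i)+\mathrm{ex}_y(P_i')\big)\ge\sum_i\delta_i-6m.$$

Hence $m$ times the left side of (2) is at most

$$\kappa\|M\|_*-\tfrac17\sum_i\delta_i+m.\tag{11}$$

Divide the pairs into $O(\log m)$ classes of the form $\delta/2<\delta_i\le\delta$, with $\delta\le12m$. Consider a class of $N$ pairs. Its block of $M$ is $M'=SW$, where $W$ is the matrix of its $2N$ paths and $\|S\|_{\rm op}=\sqrt2$.

Write $W=A+B$ by Lemma 4.7, and let $\Pi$ project onto the row space of $A$. Then $M'=M'\Pi+SB\Pi^\perp$, so

$$\|M'\|_*\le\sqrt{2N/R^4}\cdot\delta\sqrt N+\sqrt{2R}\,\big(3mR^4\psi+2\delta N/R\big).$$

Summing over the classes gives

$$\|M\|_*\le O(R^{-1/2})\sum_i\delta_i+O(mR^{9/2}\psi\log m).$$

For large $m$ we have $\kappa\cdot O(R^{-1/2})\le1/7$. So (11) is $O(m^{1+5\varepsilon}\psi)$. Dividing by $m$ proves (2), since $\varepsilon$ was arbitrary. ∎

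## V. Conclusions and Future Work

On connected two-way networks with unit requests, logarithmically many rounds of sampling and re-optimization turn a feasible fractional plan into routes with additive overload $O(\min\{m^{0.147},n^{0.185}\})$. When $\bar c\ge m^\gamma$ for a fixed $\gamma>0$, the overload is also polynomially smaller than $\sqrt{\bar c}$.

We do not know whether these exponents are optimal. Other open questions are how far the overload can be adapted to each link's capacity, and what holds in the presence of one-way roads. Our constants are large, and we have not tested the algorithm on city data.
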